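# A Short Proof of Differential Privacy for Smart Metering with Battery Recharging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A household can mask its smart meter readings by charging and discharging a battery at random. Backes and Meiser showed that a battery of bounded capacity and throughput can hide a single device activation in an infinite stream, in the sense of differential privacy. Their mechanism recharges the battery in rounds and assumes that a bounded amount of energy per round can be supplied or discarded unobservably. We give a short, self-contained proof of their theorem with the same privacy parameters. The proof shifts two noise variables so that the runs on neighboring streams produce identical readings, and it controls the battery level by a single convex combination. The original description of the mechanism has a misprinted sign, which we correct, and leaves open when the hidden energy is transferred. We cover every schedule that keeps the battery within its range and, by the end of each round, has transferred as much as fits.

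## 1 Introduction

Smart meters report a household's electricity consumption every few minutes. Such readings help providers to plan and to bill, but they also reveal which appliances are in use. A rechargeable battery offers a defense that needs no cooperation from the provider: charging raises a reading and discharging lowers it, so the household can add noise to its actual consumption.

A finite battery cannot do this indefinitely unless its level is restored. Restoring it exactly would disclose the sum of the noise added so far. Backes and Meiser [2] therefore perturb the recharged amount as well, using a bounded supply of energy that the meter does not see. Their main theorem [2, Theorem 2] states that this mechanism is $(\epsilon_1+\epsilon_2,\delta)$-differentially private on infinite streams, where $\delta$ depends only on the behavior of a single round.

### 1.1 Our Contributions

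We prove this theorem directly, with the same $\delta$, for every initial battery level, and without any relation between capacity, throughput and round length. Section 4.1 states the mechanism, including the corrected sign and the permitted schedules for the hidden energy.

The original proof first establishes privacy without recharging and then privacy of an auxiliary summing mechanism. It composes the two, transforms their joint output, and shows by induction that a simulator reconstructs the readings from the result. A nested case analysis is needed to compare the real battery with a simulated one.

We replace these steps by two observations.

- In each slot, the real battery level can be moved to a convex combination of its old value and the simulated level. Hence it stays within its range.
- Changing one device activation can be offset by shifting two noise variables. The first shift repairs the current reading. The second repairs both the next recharging target and the battery level, after which the two runs are identical forever.

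No composition theorem, simulator or intermediate privacy statement is needed, and we use no result from [2].

### 1.2 Further Related Work

The closest work is [2], and we know of no other proof of its main theorem. The mechanism and the idea of cascading noise are due to Backes and Meiser. So is the insight that the real battery does not fail before the simulated one [2, Lemma 8]. Our Lemma 1 proves this differently, and it also accounts for the recharging noise and the cap at zero, which their case analysis does not track.

Acs et al. [1] used a battery for differential privacy before [2], without recharging. Later battery-based schemes include those of Zhao et al. [10], Zhang et al. [9], and Laforet et al. [7]. These works analyze different mechanisms.

Shifting noise to make two runs agree is an established technique. It underlies the textbook analysis of the sparse vector technique [6]. Barthe et al. [4] developed it in terms of approximate couplings, and Zhang and Kifer [8] under the name randomness alignment. Excluding a bad event in each run, at the cost of a factor $e^\epsilon$ for the second run, is the up-to-bad reasoning of Barthe et al. [3]. What we add is the particular alignment and the convexity argument.

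### 1.3 Outline of the Paper

Section 2 fixes the privacy notion and basic tools. Section 3 describes a single round without recharging. Section 4 defines the recharging mechanism and states the results. Section 5 discusses their scope, and Section 6 concludes. The proofs are in Appendix A.

## 2 Preliminaries

Let $\mathcal D$ be a finite set of devices. A *stream* is a finite or infinite sequence $\Phi=[\mathcal D_1,\mathcal D_2,\dots]$, where $\mathcal D_j\subseteq\mathcal D$ is the set of devices active in slot $j$. Two streams of equal length are *neighbors* if they differ in at most one device in one slot.

**Definition 1 (Differential Privacy on Streams).** *A mechanism $M$ is $(\epsilon,\delta)$-differentially private if, for all neighbors $\Phi,\Phi'$ and all measurable sets $S$ of output sequences,*
$$\Pr[M(\Phi)\in S]\le e^\epsilon\Pr[M(\Phi')\in S]+\delta .$$

The *statistical distance* of $X$ and $Y$ is $\sup_S|\Pr[X\in S]-\Pr[Y\in S]|$.

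**Projections.** For a closed interval $I$, let $\pi_I(u)$ be the point of $I$ nearest to $u$. The map $\pi_I$ is 1-Lipschitz, and $\pi_I(u)$ lies between $u$ and any given point of $I$. Throughout, "between" includes the endpoints. We write $[u]_b=\pi_{[-b,b]}(u)$ for clipping.

**Shifting Laplacian noise.** The distribution $Lap(\sigma)$ has density $e^{-|u|/\sigma}/(2\sigma)$. Let $\omega$ be a sequence of independent random variables, one of which has distribution $Lap(\Delta/\epsilon)$. Let $T$ add to this coordinate an amount in $[-\Delta,\Delta]$ that is a measurable function of the other coordinates. Then, for every measurable set $A$,
$$\Pr[T\omega\in A]\le e^{\epsilon}\Pr[\omega\in A]. \tag{1}$$
Indeed, with the other coordinates fixed, the shift changes the density by a factor of at most $e^\epsilon$, by the triangle inequality. Integrating over the other coordinates gives (1). This is the usual calculation for the Laplace mechanism [5].

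## 3 Privacy-Aware Smart Metering

### 3.1 Notation

Device $d$ consumes $f(d)\ge0$ per slot. The *load* in slot $j$ is $x_j=\sum_{d\in\mathcal D_j}f(d)\ge 0$, and the sensitivity is $\Delta f=\max_d f(d)>0$.

Fix privacy parameters $\epsilon_1,\epsilon_2>0$, a throughput bound $b\ge0$, capacities $c,c_{2nd}\ge0$, and a round length $n\ge1$. *Round* $k$ consists of the slots $(k-1)n+1,\dots,kn$. The noise sequence $\omega$ consists of the independent variables
$$R_j\sim Lap(\Delta f/\epsilon_1)\ \text{ for each slot } j,\qquad R^*_k\sim Lap(\Delta f/\epsilon_2)\ \text{ for each round } k .$$

### 3.2 Throughput and Capacity Restrictions

The noisy load, its throughput-respecting variant, and its 0-bounded variant are
$$F(\mathcal D_j)=x_j+R_j,\qquad F_b(\mathcal D_j)=x_j+[R_j]_b,\qquad \underline F_b(\mathcal D_j)=\max(0,F_b(\mathcal D_j)).$$

**Definition 2 (Bounded Mechanism [2]).** *Number the slots of a round by $1,\dots,n$. The round* overflows *if, for some $m\le n$,*
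$$\Big|\sum_{j\le m}\big(\underline F_b(\mathcal D_j)-x_j\big)\Big|>\frac c2 .$$
*The mechanism $\mathbb F$ outputs $z_j=x_j$ from the first such $m$ on, and $z_j=\underline F_b(\mathcal D_j)$ in all other slots. Its level after slot $m$ is $v=c/2+\sum_{j\le m}(z_j-x_j)$.*

Whether or not the round overflows, we always have
$$|z_j-x_j|\le b\qquad\text{and}\qquad v\in[0,c]. \tag{2}$$

### 3.3 The Three Statistical Distances

For one round, let $G=\sum_jx_j+R^*$ and $\mathbb G=\sum_jx_j+[R^*]_{c_{2nd}}$, where $R^*\sim Lap(\Delta f/\epsilon_2)$. The theorem is phrased in terms of three statistical distances, each taken in the worst case over inputs:

- $P_b$, between $F$ and $F_b$ on one slot;
- $P_c$, between $\underline F_b$ and $\mathbb F$ on one round;
- $P_{c_{2nd}}$, between $G$ and $\mathbb G$ on one round.

All we need about them is that
$$\Pr[|R_j|>b]\le P_b,\qquad \Pr[\text{round }k\text{ overflows}]\le P_c,\qquad \Pr[|R_k^*|>c_{2nd}]\le P_{c_{2nd}}. \tag{3}$$
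To see this, fix the input. Each event says that the output of the first mechanism in the pair violates a bound that the second mechanism always obeys. Take $S$ to be the set of violating outputs.

The statement of [2, Theorem 2] has $\underline F_b$ in the definition of $P_b$, whereas its proof and its corollary use $F_b$. Since $|\underline F_b(\mathcal D_j)-x_j|\le b$ as well, (3) and our theorem hold under either definition.

## 4 Privacy-Aware Smart Metering with Battery Recharging

### 4.1 The Battery Recharging Mechanism

In each round, the mechanism simulates $\mathbb F$ and spends an additional throughput $b$ on steering the real battery towards $c/2$. The amount to be recharged is perturbed by noise. The energy for this noise is discarded if the noise is positive and taken from a secondary battery if it is negative. The meter sees neither transfer.

| Symbol | Meaning | Name in [2] |
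|---|---|---|
| $\ell$ | real battery level | $bl$ |
| $v$ | simulated level of $\mathbb F$ | $bl'$ |
| $q$ | amount still to be recharged | $x_{goal}-x_a$ |
| $[q]_b$ | amount to be recharged in this slot | $x_{inc}$ |
| $r$ | hidden energy still to be transferred | initially $R^*$ |

**Fig. 1.** Variables of the mechanism. A superscript $+$ denotes the value after a slot.

**Definition 3 (Battery-recharging Mechanism [2]).** *Let the range of the real battery be a closed interval $J\supseteq[0,c]$, and let $\ell\in J$ initially. In round $k$, the mechanism $\mathbb F_c$ proceeds as follows.*

1. *Restart $\mathbb F$ with $v=c/2$, and set*
$$r=[R_k^*]_{c_{2nd}},\qquad q=c/2-\ell+r. \tag{4}$$
2. *In each slot, let $x$ be the load and $z$ the output of $\mathbb F$. Output the reading $y$ and update $q$ and $v$ according to*
$$y=\max(0,\,z+[q]_b),\qquad q^+=q-(y-z),\qquad v^+=v+z-x. \tag{5}$$
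3. *In the same slot, transfer an amount $h$ of hidden energy:*
$$\ell^+=\ell+y-x-h,\qquad r^+=r-h. \tag{6}$$
*Call $h$* admissible *if it lies between $0$ and $r$ and gives $\ell^+\in J$. Any admissible $h$ may be used, except that the last slot of the round uses the admissible $h$ closest to $r$. If no $h$ is admissible, the real battery* fails *and the mechanism stops adding noise.*

The resource bounds are those of [2]. We have $|y-x|\le2b=b_{total}$, and at most $c_{2nd}$ hidden energy is supplied or discarded per round. As in [2, Appendix B], the hidden transfer has no explicit throughput bound.

Definition 3 is [2, Definition 5], with the recharging noise clipped as in [2, Definition 6]. Three points had to be made precise.

**Sign.** The reading is printed in [2] as $\max(0,\mathbb F-x_{inc})$, although a positive target means charging. Charging raises the reading, and the battery update in the proof of [2, Lemma 8] accordingly uses $+x_{inc}$. We use this sign.

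**Schedule.** The original definition does not say when the hidden energy is transferred, and the proof of [2, Lemma 9] books all of it by the end of the round. Definition 3 does the same whenever the resulting level lies in $J$, and otherwise transfers as much as fits. Some such provision is necessary, since a full battery in an idle household cannot absorb energy.

**Range.** The choice $J=[0,c]$ describes a primary battery with a separate secondary one, and $J=[0,c+c_{2nd}]$ lets the level use the total capacity. The choice $J=\mathbb R$ always books the full amount, which gives exactly the recursion for $x_{goal}$ in the proof of [2, Lemma 9]. Our proof covers all three.

### 4.2 Differential Privacy of the Battery Recharging Mechanism

We need one deterministic fact about the battery.

**Lemma 1.** *For every stream and every noise sequence, the real battery never fails, and every round ends with $\ell=\pi_J(v-q)$.*

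Thus the readings are generated by (4), (5), and the assignment $\ell=\pi_J(v-q)$ between rounds. They are measurable functions of the noise and do not depend on the choice of transfers. Moreover:

> $(*)$ The readings of a round and the real level at its end are determined by the initial value of $q$, the loads $x_j$, and the variables $R_j$ of that round.

By (4), a difference in $\ell$ can therefore be erased by an equal difference in $r$. This yields the theorem of Backes and Meiser.

**Theorem 1 ([2, Theorem 2]).** *For every initial battery level, the mechanism $\mathbb F_c$ of Definition 3 is $(\epsilon_1+\epsilon_2,\delta)$-differentially private on finite and infinite streams, with*
$$\delta=(e^{\epsilon_1}+1)(P_b+P_c)+(e^{\epsilon_2}+1)P_{c_{2nd}}.$$
*The same holds for any numbers $P_b,P_c,P_{c_{2nd}}$ that satisfy (3) for all inputs.*

### 4.3 Interpretation

Estimating the probabilities in (3) expresses the guarantee in terms of the battery's resources.

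**Corollary 1.** *If $t>0$ and $c\ge2(n+t)\Delta f/\epsilon_1$, then Theorem 1 holds with*
$$\delta=(e^{\epsilon_1}+1)\Big(e^{-b\epsilon_1/\Delta f}+\frac n{t^2}\Big)+(e^{\epsilon_2}+1)\,e^{-c_{2nd}\,\epsilon_2/\Delta f}.$$

This is [2, Corollary 1] with $n/t^2$ in place of $2n/t^2$. The last exponent is printed there with $\epsilon_1$. We use $\epsilon_2$, in agreement with [2, Lemma 6].

## 5 Discussion

**Why the error does not accumulate.** On an infinite stream, clipping and overflow may occur infinitely often. The proof pays for them only in the slot where the streams differ, in the round containing that slot, and in the next recharging target. Everywhere else they occur in both runs in the same way.

**Privacy guarantees.** The scope is that of [2]. The guarantee protects one device activation in one slot against an adversary who sees all readings. It relies on the transfers $h$ being unobservable.

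## 6 Conclusions

The privacy of the Backes–Meiser mechanism follows from one convexity argument and two shifts of Laplacian noise. Outside an event of probability at most $\delta$, the aligned runs on neighboring streams give the same readings, and their battery levels agree again one round after the round in which the streams differ.

## A Postponed Proofs

*Proof (of Lemma 1).* The identity
$$\ell-r=v-q$$
holds at the start of a round by (4). It persists because each slot adds $y-x$ to both sides.

Consider a slot that starts with $\ell\in J$. By (5), $y$ is the projection of $z+q$ onto $[z-b,z+b]\cap[0,\infty)$. This interval contains $x$ by (2), so $y$ lies between $x$ and $z+q$. Hence, for some $\theta\in[0,1]$,
$$y-x=\theta\,(z+q-x)=\theta\,(v^+-\ell+r).$$
The transfer $h=\theta r$ gives
$$\ell^+=(1-\theta)\,\ell+\theta\,v^+,$$
which lies in $J$ because $v^+\in[0,c]\subseteq J$. So an admissible transfer exists whatever the earlier choices were, and the battery never fails.

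In the last slot, as $h$ runs from $0$ to $r$, the level $\ell^+$ traverses a segment ending at $v^+-q^+$. This segment meets $J$, so it contains $\pi_J(v^+-q^+)$. The admissible $h$ closest to $r$ yields exactly this point. ∎

*Proof (of Theorem 1).* Readings do not depend on future loads, so we may pad finite streams with empty sets and consider only infinite ones. Let $\Phi,\Phi'$ be neighbors that differ in slot $i$, which lies in round $k$. Put $a=x_i-x_i'$, so that $|a|\le\Delta f$.

*The two shifts.* Let $w$ be the value of $v-q$ at the end of round $k$ in the run on $(\Phi,\omega)$, and put
$$a^*=\pi_J(w+a)-\pi_J(w).$$
Then $|a^*|\le|a|\le\Delta f$, and $a^*$ does not depend on $R^*_{k+1}$. Let $T_1$ add $a$ to $R_i$, let $T_2$ add $a^*$ to $R^*_{k+1}$, and set $\omega'=T_1T_2\,\omega$.

*The bad event.* Let $B$ be the set of noise sequences for which $|R_i|>b$ or round $k$ overflows on $\Phi$. Define $B'$ in the same way for $\Phi'$. Let $C$ be the set of noise sequences with $|R^*_{k+1}|>c_{2nd}$. Call $\omega$ *bad* if $\omega\in B\cup C$ or $\omega'\in B'\cup C$.

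Membership in $B'$ does not depend on $R^*_{k+1}$, and membership in $C$ does not depend on $R_i$. So (1) and (3) give
$$\begin{aligned}
\Pr[\omega\text{ is bad}]&\le\Pr[\omega\in B]+\Pr[T_1\omega\in B']+\Pr[\omega\in C]+\Pr[T_2\omega\in C]\\
&\le(1+e^{\epsilon_1})(P_b+P_c)+(1+e^{\epsilon_2})P_{c_{2nd}}=\delta .
\end{aligned}$$

*The readings agree.* Suppose that $\omega$ is not bad, and compare the runs on $(\Phi,\omega)$ and $(\Phi',\omega')$.

- Before round $k$, loads and noise agree. So the readings agree, and both runs start round $k$ with the same $q$.
- In round $k$, we have $x_i+R_i=x_i'+(R_i+a)$. Neither noise value is clipped and neither run overflows, so $\mathbb F$ has the same outputs in both runs. By (5), all values of $y$ and $q$ agree, while the final value of $v$ in the second run is that of the first plus $a$. By Lemma 1, the final real levels are $\pi_J(w)$ and $\pi_J(w+a)=\pi_J(w)+a^*$.
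- In round $k+1$, neither recharging noise is clipped. So the second run starts with both $\ell$ and $r$ shifted by $a^*$, and the shifts cancel in (4). By $(*)$, the readings and the final real levels agree.
- Every later round starts from equal levels and has equal loads and noise. By $(*)$ and induction, its readings and final levels agree.

*Conclusion.* For every measurable $S$, we obtain
$$\Pr[\mathbb F_c(\Phi;\omega)\in S]\le\Pr[\mathbb F_c(\Phi';T_1T_2\,\omega)\in S]+\delta\le e^{\epsilon_1+\epsilon_2}\Pr[\mathbb F_c(\Phi';\omega)\in S]+\delta,$$
where the last step applies (1) to $T_2$ and then to $T_1$. ∎

*Proof (of Corollary 1).* If $R\sim Lap(\sigma)$, then $|R|$ is exponentially distributed, with $\Pr[|R|>u]=e^{-u/\sigma}$, mean $\sigma$ and variance $\sigma^2$. This gives the first and third probabilities in (3).

For the second, put $\sigma=\Delta f/\epsilon_1$. Since $|\underline F_b(\mathcal D_j)-x_j|\le|R_j|$, an overflow implies that the sum of the $n$ values $|R_j|$ in the round exceeds $c/2\ge(n+t)\sigma$. This sum has mean $n\sigma$ and variance $n\sigma^2$, so Chebyshev's inequality bounds the probability by $n/t^2$. ∎
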